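# When Does the Server Hurt? Sharp Rates for Gradient Tracking over Semi-Decentralized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-decentralized network replaces a gossip round, with probability $p$, by exact averaging at a server. The guarantee of Wang and Chi for their gradient-tracking method PISCO improves as $p$ grows. We ask whether the method itself does, and show that it need not. For strongly convex problems with condition number $\kappa$, on networks that include rings, tori and hypercubes, optimally tuned PISCO needs
$$\Theta\Big(\kappa+\frac{\sqrt\kappa}{\lambda_p}+\frac{\kappa\sqrt p}{\lambda_p^{3/2}}\Big)$$
rounds per constant-factor reduction of the mean-square error, where $\lambda_p$ is the expected mixing rate. An occasional server can therefore be slower than no server by a factor of order $\sqrt\kappa$, whatever the step sizes and the number of local updates. A step size that is safe at both $p=0$ and $p=1$ can cause almost sure divergence in between. We trace the effect to the averaging of the gradient trackers and remove it by changing one line.

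## 1 Introduction

Let $n\ge 2$ agents cooperate to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. In the semi-decentralized model of Wang and Chi [1], a coin is tossed in every round. With probability $p$ a server averages the agents' variables exactly, and otherwise the agents gossip on a graph with mixing rate $\lambda_w$. Their algorithm PISCO runs gradient tracking (GT) with local updates over this random sequence. Its analysis depends on the network through the expected mixing rate $\lambda_p=\lambda_w+p(1-\lambda_w)$, which increases with $p$.

Exact averaging is the best possible mixing step, so one expects its price to be the only reason to limit $p$. We test this expectation.

> *If server rounds were free, could using the server more often make PISCO slower, even after retuning?*

### 1.1 Our contributions

We work with exact gradients and smooth, strongly convex local objectives of arbitrary heterogeneity.

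1. **The tuned complexity.** We determine it up to absolute constants, jointly in $\kappa$, $\lambda_w$ and $p$ (Corollary 1). It is not monotone in $p$. For $\kappa\le\lambda_w^{-2}$, the server hurts precisely when $\lambda_w/\kappa\ll p\ll\lambda_w\sqrt\kappa$.
2. **The stability threshold.** For ill-conditioned problems, the largest effective step size that is stable in mean square has order $L^{-1}\min\{1,\lambda_p^{3/2}/\sqrt p\}$ (Theorems 1 and 2). The worst slowdown also occurs almost surely, and with a periodic server (Theorem 3). For rarer server rounds, a coin can be polynomially worse than a clock (Corollary 2).
3. **A repair.** If the server averages only the models and the trackers receive a small correction, the harmful term disappears (Theorem 1).

| Method | Objectives | Admissible $\gamma L$, up to constants | Rounds $K$ |
|---|---|---|---|
| PISCO [1] | nonconvex | $\lambda_p^2$ | not applicable |
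| GT without a server [8, 9] | strongly convex | $1$ | $O(\kappa+\lambda_w^{-2})$ |
| **PISCO, this paper** | strongly convex | $\min\{1,\lambda_p^{3/2}/\sqrt p\}$ | $\Theta(\kappa+\sqrt\kappa/\lambda_p+\kappa\sqrt p/\lambda_p^{3/2})$ |
| **PISCO-M, this paper** | strongly convex | $1$ | $O(\kappa+\sqrt\kappa/\lambda_p)$ |

*Table 1. The effective step size $\gamma$ and the round count $K$ are defined in Section 2.*

### 1.2 Related works

**Semi-decentralized learning.** Periodic global averaging was added to gossip SGD in [2] and to GT in [3]. A hierarchical GT method appears in [4]. Like [1], these works give sufficient conditions for convergence. We know of no earlier result showing that server access worsens the optimally tuned rate.

**Gradient tracking.** GT goes back to [5, 6, 7]. On a fixed graph, primal–dual reformulations give network-independent step sizes [8, 9], and [10] improves the dependence on the spectral gap. Tian, Chai and Xu [11] derive exact worst-case rates on fixed graphs, and we do not claim the endpoint $p=0$ as new. For time-varying graphs, the recent analysis [12] uses step sizes quadratic in the gap. Our upper bound builds on the primal–dual viewpoint of [8, 9] and on the standard device of a cross term in the Lyapunov function, as in [13].

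**Corrected local updates.** Without gossip, PISCO is close to FedLin [14], whose authors use two-agent quadratics to show that the local step size must shrink with the server period. Our instances are of the same kind, and the new issue is their interaction with gossip. The correction in our repair is adapted from ProxSkip [15].

### 1.3 Notation

Agents' vectors are the rows of $n\times d$ matrices, and $\|\cdot\|$ is the Frobenius norm. We write $J=\frac1n\mathbf 1\mathbf 1^\top$ and $F(X)=\sum_if_i(x_i)$. Every row of $X^\star$ is the minimizer of (1). The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Preliminaries

### 2.1 Communication graph and mixing matrix

Gossip multiplies by a doubly stochastic matrix $W$. Put
$$w_\star=\|W-J\|_2,\qquad \lambda_w=1-w_\star^2,\qquad \lambda_p=1-(1-p)w_\star^2 .$$
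Then $\max\{p,\lambda_w\}\le\lambda_p\le p+\lambda_w$. Let $\xi_k$ be independent Bernoulli$(p)$ variables. Round $k$ uses $W^k=J$ if $\xi_k=1$, and $W^k=W$ otherwise.

### 2.2 The PISCO algorithm

A *tuning* consists of step sizes $\eta_l,\eta_c>0$ and a number $T_o\ge0$ of local updates. PISCO starts from $X^0$ with equal rows and $Y^0=\nabla F(X^0)$. In round $k$ it sets $X^{k,0}=X^k$ and computes
$$X^{k,t+1}=X^{k,t}-\eta_l\big(Y^k+\nabla F(X^{k,t})-\nabla F(X^k)\big),\qquad t=0,\dots,T_o,\tag{2a}$$
$$Z^k=(1-\eta_c)X^k+\eta_cX^{k,T_o+1},\qquad X^{k+1}=W^kZ^k,\tag{2b}$$
$$Y^{k+1}=W^k\big(Y^k+\nabla F(X^{k+1})-\nabla F(X^k)\big).\tag{2c}$$
This is Algorithm 1 of [1] with full batches. With $L$ the smoothness constant, define the effective step size and the length of the local phase by
$$\gamma=\eta_c\eta_l(T_o+1),\qquad \theta=\eta_lT_oL .$$

### 2.3 Worst-case round complexity

For a fixed network, probability and tuning, let
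$$r=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|X^k-X^\star\|^2\big)^{1/(2k)} .$$
The supremum is over dimensions, starting points and objectives satisfying Assumption 2 below. Put $K=1/(1-r)$ if $r<1$, and $K=\infty$ otherwise. Thus $K$ measures the asymptotic number of rounds per constant-factor gain. Let $K^\star(p)$ be the infimum of $K$ over all tunings of PISCO.

## 3 Proposed PISCO-M Algorithm

A server round of PISCO sets every tracker to the global gradient at the current average. This discards what the trackers have learned about the local gradients at the optimum. In PISCO-M, the server averages the models only.

> **Algorithm 1 (PISCO-M).** Keep the initialization and (2a)–(2b). Replace (2c) by
> $$Y^{k+1}=W\Big(Y^k+\nabla F(X^{k+1})-\nabla F(X^k)+\frac{p\,\xi_k}{2\gamma}\,(Z^k-X^{k+1})\Big).$$

The trackers now travel over the gossip links in every round, and each agent sends the server one vector instead of two. At $p=0$ the two algorithms coincide. Both preserve $JY^k=J\nabla F(X^k)$.

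## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Network).** $W$ is symmetric and positive semidefinite, and $\lambda_p>0$.

The graph may be disconnected when $p>0$. A symmetric mixing matrix becomes positive semidefinite on passing to $(I+W)/2$.

**Assumption 2 (Objectives).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$.

The next two assumptions are used only for lower bounds.

**Assumption 3 (Transitivity).** For all agents $i,j$, some permutation that preserves $W$ maps $i$ to $j$.

**Assumption 4 (No spectral holes).** For each $t\in[\lambda_w,1]$, $W$ has an eigenvalue $w>0$ with $t/4\le1-w\le t$.

The ring on $n\ge3$ agents with weights $(\frac14,\frac12,\frac14)$ satisfies both, because $1-w$ takes the values $\sin^2(\pi j/n)$. So do its Kronecker powers (tori) and the lazy walk on a hypercube of dimension at least two.

### 4.2 Convergence analysis

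We begin with an upper bound for both algorithms, proved in Appendix B.

**Theorem 1 (Convergence rate).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose Assumptions 1 and 2 hold and $\theta\le c_0\min\{\lambda_p,\eta_c\}$. Run either*

- *PISCO with $\gamma L\le c_0\min\{1,\lambda_p^{3/2}/\sqrt p\}$, or*
- *PISCO-M with $\gamma L\le c_0$.*

*Then, for all $k\ge 0$,*
$$\mathbb E\|X^k-X^\star\|^2\le C\Big(1-c\min\Big\{\gamma\mu,\frac{\lambda_p^2}{\gamma L}\Big\}\Big)^k\Big(\|X^0-X^\star\|^2+\frac{\gamma^2}{\lambda_p^2}\|\nabla F(X^\star)\|^2\Big).$$

For any $T_o$ and $\gamma$, the condition on $\theta$ is met by taking $\eta_l$ small and $\eta_c$ correspondingly large. The next result, proved in Appendix C, shows that the extra restriction on PISCO is necessary.

**Theorem 2 (Lower bound).** *Suppose Assumptions 1–3 hold. Every tuning of PISCO with $\theta\le1$ satisfies*
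$$K\ge c\Big(\kappa+\frac{\sqrt\kappa}{\lambda_p}+\frac{\kappa\sqrt p}{\lambda_p^{3/2}}\Big).\tag{3}$$
*Under Assumption 4, (3) holds for every tuning. Moreover, if $\theta\le 1$, $p>0$ and $\kappa\ge16\sqrt{\lambda_p/p}$, then $K<\infty$ requires $\gamma L\le C\min\{1,\lambda_p^{3/2}/\sqrt p\}$.*

**Corollary 1 (Round complexity).** *Under Assumptions 1–4,*
$$K^\star(p)\asymp\kappa+\frac{\sqrt\kappa}{\lambda_p}+\frac{\kappa\sqrt p}{\lambda_p^{3/2}} .$$
*Under Assumptions 1 and 2 alone, tuned PISCO-M has $K\le C(\kappa+\sqrt\kappa/\lambda_p)$.*

| Server probability | Order of $K^\star(p)$ | Order of $K^\star(p)/K^\star(0)$ |
|---|---|---|
| $p\le\lambda_w/\kappa$ | $\sqrt\kappa/\lambda_w$ | $1$ |
| $\lambda_w/\kappa\le p\le\lambda_w$ | $\kappa\sqrt p/\lambda_w^{3/2}$ | $\sqrt{\kappa p/\lambda_w}$ |
| $\lambda_w\le p\le1$ | $\kappa/p$ | $\sqrt\kappa\,\lambda_w/p$ |

*Table 2. The three regimes of Corollary 1 when $\kappa\le\lambda_w^{-2}$.*

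**Remark 1 (Decentralized and federated cases).** The endpoints are $K^\star(0)\asymp\kappa+\sqrt\kappa/\lambda_w$ and $K^\star(1)\asymp\kappa$. For every $p\ge\lambda_w$, the expected number of server rounds is $pK^\star(p)\asymp\kappa$, as at $p=1$. So whenever the server improves the order of the rate, PISCO saves at most a constant factor in server rounds. PISCO-M with $p=\kappa^{-1/2}$ needs $O(\sqrt\kappa)$ server rounds, as ProxSkip does.

**Remark 2 (Well-connected networks).** If $\lambda_w\asymp1$, then $K^\star(p)\asymp\kappa$ for every $p$.

**Remark 3 (Poorly-connected networks).** On the ring, $\lambda_w\asymp n^{-2}$. For $\kappa=n^4$, both endpoints need $\Theta(n^4)$ rounds, whereas $p=n^{-2}$ needs $\Theta(n^6)$. The choice $p\asymp\sqrt{\lambda_w}$ highlighted in [1] needs $\Theta(n^5)$. PISCO-M needs $O(n^4)$ for every $p$. This does not contradict [1], whose upper bound covers nonconvex objectives and uses smaller step sizes.

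A mean-square lower bound could be caused by rare events. The following theorem, proved in Appendix D, shows that the worst slowdown is not.

**Theorem 3 (Almost sure divergence).** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 3 hold, $p>0$, $\kappa\ge C_0$, $\theta\le1$ and $\gamma L\ge C_0\lambda_p^2/p$. Then on some quadratic instance satisfying Assumption 2, the iterates of PISCO are almost surely unbounded. They are also unbounded if $1/p$ is an integer and the server acts in every $(1/p)$-th round.*

For example, take $T_o=0$ and $\gamma=c_0/L$ on a connected transitive network with $\kappa\ge C_0$. This tuning converges on all instances at $p=0$ and at $p=1$. It diverges on some instance whenever $C\lambda_w^2\le p\le c$.

Avoiding divergence forces $\gamma\mu\le C_0\lambda_p^2/(p\kappa)$. At $p\asymp\lambda_w$, identical objectives of curvature $\mu$ then take $\Omega(\kappa/\lambda_w)$ rounds on every sample path. For smaller $p$, the timing of the server matters.

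**Corollary 2 (Coin versus clock).** *Suppose Assumptions 1–4 hold and $0<\lambda_w\le\kappa^{-1/2}$. Let $P=\lceil C\sqrt\kappa\log(2\kappa)/\lambda_w\rceil$ with $C$ large enough. With a server in every $P$-th round, tuned PISCO has $K=O(\sqrt\kappa/\lambda_w)$. With a random server of the same frequency,*
$$K^\star(1/P)\asymp\frac{\kappa^{3/4}}{\lambda_w\sqrt{\log(2\kappa)}} .$$

Both corollaries are proved in Appendix E.

## 5 An Illustrative Example

The following heuristic explains the exponent $3/2$. The proofs do not rely on it.

Take $T_o=0$, $f_1(x)=Lx^2/2$ and $f_2\approx0$. Suppose a server round leaves both models at $1$, so that both trackers equal $L/2$. Ignoring communication, after $t$ rounds
$$x_1^t=\tfrac12+\tfrac12(1-\gamma L)^t,\qquad x_2^t=1-\tfrac12\gamma Lt .$$
The second agent has inherited a gradient that its own curvature cannot cancel. It drifts for about $1/\lambda_p$ rounds and overshoots by about $\gamma L/\lambda_p$.

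Gossip alone would eventually undo the overshoot. With probability about $p/\lambda_p$, however, the server returns first and restarts the process from the displaced average. The squared error is thus multiplied on average by about $(p/\lambda_p)(\gamma L/\lambda_p)^2$. This is below one only when $\gamma L\lesssim\lambda_p^{3/2}/\sqrt p$.

## 6 Conclusions

The expected mixing rate alone does not determine the speed of semi-decentralized gradient tracking. Averaging the trackers at the server costs an additional $\kappa\sqrt p/\lambda_p^{3/2}$ rounds, which retuning cannot remove and PISCO-M avoids.

Our lower bounds concern PISCO with constant parameters, and we do not claim that PISCO-M is optimal among all algorithms. The exact almost sure threshold for $p\ll\lambda_w$ and the effect of gradient noise remain open.

## References

[1] H. Wang, Y. Chi. Communication-efficient federated optimization over semi-decentralized networks. arXiv:2311.18787.

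[2] Y. Chen, K. Yuan, Y. Zhang, P. Pan, Y. Xu, W. Yin. Accelerating gossip SGD with periodic global averaging. ICML, 2021.

[3] S. Feng, X. Jiang. Accelerating gradient tracking with periodic global averaging. arXiv:2403.11293.

[4] E. Chen, S. Wang, C. Brinton. A hierarchical gradient tracking algorithm for mitigating subnet-drift in fog learning networks. arXiv:2409.17430.

[5] J. Xu, S. Zhu, Y. C. Soh, L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. CDC, 2015.

[6] P. Di Lorenzo, G. Scutari. NEXT: In-network nonconvex optimization. IEEE Trans. Signal Inf. Process. Netw., 2016.

[7] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.

[8] S. Alghunaim, E. Ryu, K. Yuan, A. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. IEEE Trans. Autom. Control, 2021.

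[9] J. Xu, Y. Tian, Y. Sun, G. Scutari. Distributed algorithms for composite optimization: Unified framework and convergence analysis. IEEE Trans. Signal Process., 2021.

[10] A. Koloskova, T. Lin, S. Stich. An improved analysis of gradient tracking for decentralized machine learning. NeurIPS, 2021.

[11] Q. Tian, L. Chai, J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.

[12] S. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271.

[13] G. Qu, N. Li. On the exponential stability of primal-dual gradient dynamics. IEEE Control Syst. Lett., 2019.

[14] A. Mitra, R. Jaafar, G. Pappas, H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. NeurIPS, 2021.

[15] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

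## A Technical Lemmas

### A.1 Local updates

Fix a round. A superscript $+$ marks the next iterate. In A.1, A.2 and B, expectations are over the current coin. Put $\ell=\gamma L$ and
$$x=X^k-X^\star,\qquad y=\gamma Y^k,\qquad z=Z^k-X^\star,\qquad e=x-y-z,$$
$$\mathcal F(x)=\gamma\big[F(X^\star+x)-F(X^\star)-\langle\nabla F(X^\star),x\rangle\big],\qquad g=\nabla\mathcal F(x).$$
Then $\mathcal F$ is convex and $\ell$-smooth, and
$$Jy=Jg,\qquad \|g\|^2\le2\ell\,\mathcal F(x),\qquad \mathcal F(x)\ge\tfrac12\gamma\mu\|x\|^2.\tag{4}$$

**Lemma 1.** *If $\theta\le1$, then $\|e\|\le\theta\|y\|$ and $2\langle x,g+e\rangle\ge2\mathcal F(x)-(\theta/\eta_c)\|y\|^2$.*

*Proof.* Let $x_t=X^{k,t}-X^\star$. By (2a)–(2b), $g+e$ is the average of $\nabla\mathcal F(x_t)$ over $t=0,\dots,T_o$.

If $T_o\ge1$, then (2a) is gradient descent with step size at most $1/L$ on a convex $L$-smooth function. By cocoercivity its gradient norms do not increase. Hence $\|x_t-x\|\le\theta\|y\|/\ell$ for $t\le T_o$, which is also true when $T_o=0$. This gives the first claim.

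Convexity, $\mathcal F(0)=0$ and smoothness give
$$\langle\nabla\mathcal F(x_t),x\rangle\ge\mathcal F(x_t)+\langle\nabla\mathcal F(x_t),x-x_t\rangle\ge\mathcal F(x)-\tfrac\ell2\|x-x_t\|^2 .$$
Average over $t$ and use $\theta/\ell\le1/\eta_c$. ∎

### A.2 Progress in one mode

Expand each column in an orthonormal eigenbasis of $W$ that contains $\mathbf 1/\sqrt n$. Call the coefficients along $\mathbf 1$ *consensus modes* and the others *disagreement modes*. In this subsection, $x,y,z,g,e$ are the scalar coefficients of one disagreement mode, with eigenvalue $w\in[0,1]$. Define
$$\delta=1-w,\qquad \rho=\delta+pw,\qquad \sigma=\delta+\tfrac12pw,\qquad b=(1-p)\delta^2+p\sigma .$$
We have $1-\rho=(1-p)w\le\sqrt{1-\lambda_p}$, $b=\delta^2+p\delta w+\frac12p^2w$ and $\rho^2-b=pw(\rho-p/2)$. Therefore
$$\max\{p,\delta,\lambda_p/2\}\le\rho\le1,\qquad \max\{\delta^2,\rho^2/2\}\le b\le\rho^2.\tag{5}$$

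Introduce the dual variable $u=y-wg-\delta x$. Then
$$z+u=wx-(wg+e),\qquad w(y-g)=u+\delta(z+e).\tag{6}$$
The second identity turns the updates into the following.

| Round | $x^+$ | $u^+$ |
|---|---|---|
| gossip | $wz$ | $u+\delta e+\delta^2z$ |
| server, PISCO-M | $0$ | $u+\delta e+\sigma z$ |
| server, PISCO | $0$ | $-wg^+$ |

For $\varepsilon\in(0,1]$ let
$$\mathcal E=x^2+\frac{u^2}b,\qquad V=\mathcal E+\frac{\varepsilon\,ux}{\ell+\rho},\qquad D=\rho x^2+\frac{u^2}{\ell+\rho}.$$
By (5), $\mathcal E/2\le V\le2\mathcal E$.

**Lemma 2.** *There are absolute constants $\varepsilon_0\in(0,1]$ and $C_1\ge2$ such that, for $\varepsilon\le\varepsilon_0$ and $\ell\le1$, PISCO-M satisfies*
$$\mathbb EV^+-V\le-2x(g+e)-\frac\varepsilon4D+C_1\Big(1+\frac\varepsilon\ell\Big)g^2+\frac{C_1}{\varepsilon\lambda_p^2}\,e^2 .$$

*Proof.* Put $N=|g|+|e|$, so that $|z|\le|x|+|u|+N$ by (6). Write $u^+=u+\delta e+Bz$ with $B\in\{\delta^2,\sigma\}$. Then $\mathbb EB=b$ and $\mathbb EB^2\le\sigma b$. Moreover,
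$$1-\sigma-(1-p)w^2=w(\rho-p/2)\ge w\rho/2 .$$
Expanding the squares and using $2uz=(z+u)^2-z^2-u^2$, we get
$$\mathbb E\mathcal E^+\le\frac{(u+\delta e)^2}b+2\delta ez+(z+u)^2-u^2-\frac{w\rho}2z^2 .$$
By (5) and (6),
$$\frac{(u+\delta e)^2}b+2\delta ez\le\frac{u^2}b+\frac{6|ue|}\rho+2\rho|x|N+3N^2,$$
$$(z+u)^2\le w^2x^2-2x(g+e)+4\rho|x|N+N^2,$$
$$z^2\ge\tfrac13w^2x^2-u^2-N^2 .$$
Since $1-w^2+w^3\rho/6\ge\rho/6$, these bounds and Young's inequality yield
$$\mathbb E\mathcal E^+-\mathcal E\le-2x(g+e)-\frac\rho{12}x^2-\frac12u^2+\frac{6|ue|}\rho+CN^2.\tag{7}$$

For the cross term, $\mathbb E[u^+x^+]=(1-\rho)(u+\delta e+\delta^2z)z$. By (6), $uz=ux-u^2-\delta ux-u(wg+e)$. Hence
$$\begin{aligned}\mathbb E[u^+x^+]-ux&\le-u^2+\rho|ux|+|u|N+\rho|uz|+\rho N|z|+\rho^2z^2\\&\le-\tfrac12u^2+C(\rho^2x^2+\rho u^2+N^2).\end{aligned}\tag{8}$$
Add $\varepsilon/(\ell+\rho)$ times (8) to (7). For small $\varepsilon_0\le 1/6$, the positive $x^2$ and $u^2$ terms coming from (8) are at most $\rho x^2/24$ and $u^2/2$. To finish, use $N^2\le2g^2+2e^2$, $\rho\ge\lambda_p/2$ and
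$$\frac{6|ue|}\rho\le\frac{\varepsilon u^2}{4(\ell+\rho)}+\frac{72e^2}{\varepsilon\rho^2}.\qquad∎$$

### A.3 Reduction to two agents

Let $w$ be an eigenvalue of $W$ on $\mathbf 1^\perp$, and let $\delta=1-w$. The *two-agent instance* has
$$W_2=\frac12\begin{pmatrix}1+w&\delta\\\delta&1+w\end{pmatrix},\qquad f_1(x)=\frac{h_1}2x^2+\beta x,\qquad f_2(x)=\frac{h_2}2x^2-\beta x,$$
where $h_1,h_2\in[\mu,L]$ and $\beta\in\mathbb R$. Its minimizer is $0$.

**Lemma 3.** *Under Assumptions 1 and 3, each two-agent instance is reproduced by a quadratic instance on $W$ satisfying Assumption 2. For every tuning and server schedule, the squared error of the latter is $n$ times that of the former.*

*Proof.* Let $\Pi$ project orthogonally onto the $w$-eigenspace within $\mathbf 1^\perp$. It commutes with the symmetries of $W$, so its columns have equal norm. Normalize them to unit vectors $v_i$. Then $\sum_iv_i=0$ and $\sum_jW_{ij}v_j=wv_i$.

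The two vectors $o_i^\pm=(1,\pm v_i)/\sqrt2\in\mathbb R^{n+1}$ are orthonormal. Let $\iota(x_1,x_2)$ be the matrix with rows $x_1o_i^++x_2o_i^-$. Then $W\iota=\iota W_2$, the same holds for exact averaging, and $\|\iota(x)\|^2=n\|x\|^2$.

Give agent $i$ curvature $h_1$ along $o_i^+$ and curvature $h_2$ on its orthogonal complement. Take the linear terms from the rows of $\iota(\beta,-\beta)$, which sum to zero. Then $\iota$ maps gradients to gradients and consensual points to consensual points. It therefore maps trajectories of (2) to trajectories of (2). ∎

### A.4 Two-agent dynamics

Here and in Appendices C and D, $x,y\in\mathbb R^2$ are the unscaled models and trackers. Define
$$\phi(h)=\eta_c\eta_l\sum_{t=0}^{T_o}(1-\eta_lh)^t,\qquad \phi_i=\phi(h_i),\qquad a_i=h_i\phi_i,\qquad \bar h=\frac{h_1+h_2}2 .$$
With $H=\operatorname{diag}(h_1,h_2)$ and $\Phi=\operatorname{diag}(\phi_1,\phi_2)$, a gossip round is the linear map
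$$M:\qquad x^+=W_2(x-\Phi y),\qquad y^+=W_2\big(y+H(x^+-x)\big).\tag{9}$$
We regard $M$ as acting on the three-dimensional invariant space $\mathcal S=\{\mathbf 1^\top y=\mathbf 1^\top Hx\}$.

Bernoulli's inequality gives
$$\theta\le1\quad\Longrightarrow\quad\gamma/2\le\phi(h)\le\gamma\quad\text{for }h\in[\mu,L].\tag{10}$$
Identical objectives $hx^2/2$ give $x^k=(1-h\phi(h))^kx^0$. Hence
$$K<\infty\quad\Longrightarrow\quad1/K\le h\phi(h)<2\quad\text{for }h\in[\mu,L].\tag{11}$$
The next two lemmas suppose Assumptions 1–3 and $K<\infty$. In particular, $\phi_1,\phi_2>0$.

**Lemma 4 (Gossip-only paths).** *Let $w>0$ and $\nu=h_1\phi_2+h_2\phi_1$. The eigenvalues of $M$ are $\zeta=1+s$, where $s$ ranges over the roots of*
$$\chi(s)=s(s+\delta)^2+w^2a_1a_2s+\frac{a_1+a_2}4\big((1+w)s+\delta\big)^2+\frac{\nu\delta^2}4(1+s)^2 .$$
*Each satisfies $\sqrt{1-p}\,|\zeta|\le r$.*

*Proof.* Let $G=(\zeta I-W_2)^{-1}W_2$. Its diagonal and off-diagonal entries are, respectively,
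$$\frac{(1+w)s+\delta}{2s(s+\delta)}\qquad\text{and}\qquad\frac{\delta(1+s)}{2s(s+\delta)} .$$
On $\mathbb R^4$, the map (9) has characteristic polynomial
$$\det\begin{pmatrix}\zeta I-W_2&W_2\Phi\\-sW_2H&\zeta I-W_2\end{pmatrix}=s^2(s+\delta)^2\det(I+sGHG\Phi)=s\,\chi(s).$$
The factor $s$ belongs to the conserved quantity $\mathbf 1^\top(y-Hx)$.

As the starting point and $\beta$ vary, the initial states fill the plane $\mathcal S_0=\mathcal S\cap\{x_1=x_2\}$. The state $x=0$, $y=(1,-1)$ leaves this plane in one step, so $\mathcal S=\mathcal S_0+M\mathcal S_0$. Also, $(x,x^+)$ determines $y$ linearly, because $W_2\Phi$ is invertible. Thus for some initial state, $\limsup\|x^k\|^{1/k}$ along the gossip-only path equals the spectral radius of $M$. The first $k$ rounds follow this path with probability $(1-p)^k$. ∎

After a server round, the state is a multiple of $(\mathbf 1,\bar h\mathbf 1)$. This is also an admissible initial state, with $\beta=\bar h-h_1$. Start there, and let $A_t$ be the mean of the two models after $t$ gossip rounds.

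If the first server round is the $t$-th round, it produces the state $A_t(\mathbf 1,\bar h\mathbf 1)$. So after the $j$-th server round, both models equal
$$A_{\tau_1}A_{\tau_2}\cdots A_{\tau_j},\tag{12}$$
where the gaps $\tau_i$ are independent copies of a geometric variable $\tau$ with mean $1/p$.

**Lemma 5 (Overshoot).** *Let $p>0$. Then $\mathbb EA_\tau^2<1$. If also $\lambda_p\le1/2$, then*
$$\frac{9}{\mu\min\{\phi(L),\phi(\mu)\}}+\frac1{\lambda_p}\ge\frac{\kappa\sqrt p}{8\lambda_p^{3/2}} .\tag{13}$$

*Proof.* By (12), $\sum_j(\mathbb EA_\tau^2)^j\le\sum_k\mathbb E\|x^k\|^2<\infty$. This proves the first claim.

Take $w=w_\star\ge1/2$, $h_1=L$, $h_2=\mu$ and $q=\lambda_p\ge p$. Put $\hat A=\sum_{t\ge1}q(1-q)^{t-1}A_t$. By Jensen's inequality,
$$\hat A^2\le\sum_{t\ge1}q(1-q)^{t-1}A_t^2\le\frac qp\,\mathbb EA_\tau^2\le\frac qp .$$
Hence $1-\hat A\le2\sqrt{q/p}$.

We now compute $\hat A$. Along the gossip-only path, let
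$$\hat x=\sum_{t\ge0}(1-q)^t(x^t-\mathbf 1),\qquad \hat y=\sum_{t\ge0}(1-q)^ty^t .$$
Both series converge by Lemma 4. Let $Q=q(I-(1-q)W_2)^{-1}W_2$. Then $Q\mathbf 1=\mathbf 1$ and $\|Q^{-1}\|_2=1+\delta/(qw)\le3$. Summing (9) gives
$$\hat x=-\frac{1-q}q\,Q\Phi\hat y,\qquad \hat y=Q\Big(\frac{\bar h}q\mathbf 1+H\hat x\Big).$$
Eliminate $\hat y$, and set $S=q(Q\Phi Q)^{-1}+(1-q)H\succ0$. We obtain
$$\hat A=1+\frac q{2(1-q)}\mathbf 1^\top\hat x=1-\frac{\bar h}2\,\mathbf 1^\top S^{-1}\mathbf 1 .$$
By Cauchy–Schwarz, $\mathbf 1^\top S^{-1}\mathbf 1\ge1/S_{22}$. Also $S_{22}\le9q/\min\{\phi_1,\phi_2\}+\mu$. Therefore
$$\frac L{4\,(9q/\min\{\phi_1,\phi_2\}+\mu)}\le2\sqrt{q/p},$$
which rearranges to (13). ∎

## B Proof of Theorem 1

For a consensus mode, put $V=\mathcal E=x^2$ and $D=0$. There $x^+=x-g-e$, so the inequality of Lemma 2 holds as well. From now on, $V$ and $D$ denote sums over all modes, and $x,y,g,e$ are matrices again.

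**PISCO-M.** Fix $\varepsilon=\min\{\varepsilon_0,1/(8C_1)\}$ and take $c_0\le\varepsilon$. By (4), $C_1(1+\varepsilon/\ell)\|g\|^2\le\mathcal F/2$. Summing Lemma 2 and applying Lemma 1 gives
$$\mathbb EV^+-V\le-\frac32\mathcal F-\frac\varepsilon4D+\Big(\frac\theta{\eta_c}+\frac{C_1\theta^2}{\varepsilon\lambda_p^2}\Big)\|y\|^2 .$$
We have $y=u+wg+\delta x$ in disagreement modes and $y=g$ in consensus modes. Hence $\|y\|^2\le6(D+\mathcal F)$. For $c_0$ small enough,
$$\mathbb EV^+-V\le-\mathcal F-\frac\varepsilon8D.\tag{14}$$

**PISCO.** Start both algorithms from the same state. They agree in a gossip round. In a server round they produce the same $x^+$, and all cross terms vanish. By (5) and the table in A.2, the value of $V^+$ for PISCO then exceeds that for PISCO-M by at most $8\|g^+\|^2/\lambda_p^2$.

In a server round, $x^+-x=-(I-J)x-J(y+e)$. Since $\|(I-J)x\|^2\le2D/\lambda_p$,
$$\|g^+\|^2\le2\|g\|^2+2\ell^2\|x^+-x\|^2\le C\Big(\ell\,\mathcal F+\frac{\ell^2}{\lambda_p}D\Big).$$
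So for PISCO, the right side of (14) increases by at most
$$C\,\frac{p\ell}{\lambda_p^2}\,\mathcal F+C\,\frac{p\ell^2}{\lambda_p^3}\,D .$$
The step-size condition and $p\le\lambda_p$ bound the two fractions by $c_0$ and $c_0^2$. After decreasing $c_0$, both algorithms satisfy $\mathbb EV^+\le V-c(\mathcal F+D)$.

**Contraction.** By (4) and (5),
$$\mathcal F+D\ge c\min\Big\{\gamma\mu,\frac{\lambda_p^2}{\ell+\lambda_p}\Big\}V\ge\frac c2\min\Big\{\gamma\mu,\frac{\lambda_p^2}\ell\Big\}V .$$
The last step is immediate if $\ell\ge\lambda_p$, and otherwise follows from $\gamma\mu\le\ell$.

Initially, in each disagreement mode, $x=0$ and $u$ equals $\delta g$ plus the coefficient of $\gamma\nabla F(X^\star)$. Hence the initial value of $V$ is at most
$$C\big(\|X^0-X^\star\|^2+\gamma^2\lambda_p^{-2}\|\nabla F(X^\star)\|^2\big).$$
Iterating and using $\|x\|^2\le2V$ completes the proof. ∎

## C Proof of Theorem 2

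We may assume $K<\infty$. Unless stated otherwise, $h_1=L$ and $h_2=\mu$. By (11), $1/K\le a_i<2$.

**Step 1: comparing the two step sizes.** We claim that, for an absolute constant $C_2\geq 1$,
$$\kappa a_2=L\phi_2\le C_2\,t,\qquad\text{where }t:=a_1+a_2+\lambda_p.\tag{15}$$
If $\theta\le1$, this follows from (10). Otherwise we use Assumption 4 and distinguish three cases.

*Case $p>1/2$.* Lemma 5 gives $pA_1^2<1$, where $A_1=1-\bar h(\phi_1+\phi_2)/2$. Thus $L\phi_2\le C$, while $t>1/2$.

*Case $p\le1/2$ and $t>1/2$.* Choose $w>0$ with $\delta\ge1/4$. By Lemma 4,
$$\nu\delta^2/4\le\chi(0)=\prod_j(1-\zeta_j)\le(1+\sqrt2)^3 .$$
Again $L\phi_2\le\nu\le C$.

*Case $t\le1/2$.* Choose $w$ with $t/4\le\delta\le t$. For a monic cubic in $\zeta$, let $E_1,E_2,E_3$ be the elementary symmetric functions of its roots, and put
$$\Gamma=\prod_{i<j}\big(1-(1-p)\zeta_i\zeta_j\big)=1-(1-p)E_2+(1-p)^2E_1E_3-(1-p)^3E_3^2 .$$
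For $\chi$, the numbers $(1-p)\zeta_i\zeta_j$ lie in the open unit disc by Lemma 4, and they are closed under conjugation. Hence $\Gamma(\chi)>0$.

Let $\chi_0$ be $\chi$ without its last term. Its coefficients of $s^2$, $s$ and $1$ are $O(t)$, $O(t^2)$ and $O(t^3)$. Its roots therefore satisfy $|s|\le Ct$, which gives $|\Gamma(\chi_0)|\le Ct^3$.

Restoring the last term, which is $\frac14\nu\delta^2\zeta^2$, lowers $E_1$ by $\nu\delta^2/4$ and leaves $E_2,E_3$ unchanged. Thus
$$0<\Gamma(\chi)=\Gamma(\chi_0)-(1-p)^2E_3\,\nu\delta^2/4 .$$
Here $E_3=-\chi(-1)=w^2(1-a_1)(1-a_2)\ge1/16$ and $p\le1/2$. It follows that $L\phi_2\le\nu\le Ct$, which proves (15).

Since $t\le5$, (15) gives $K\ge1/a_2\ge c\kappa$. This proves (3) if $\lambda_p>1/2$. Assume from now on that $\lambda_p\le1/2$.

**Step 2: a slow disagreement mode.** Apply Lemma 4 with $w=w_\star$ and both curvatures equal to $L$. Then
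$$\chi(s)=(s+a_1)\big(s^2+(2\delta+w^2a_1)s+\delta^2\big).$$
The quadratic factor has real nonpositive roots, and one has modulus at most $\delta^2/(\delta+w^2a_1/2)$. Since $w^2\ge1/2$ and $\delta\le\lambda_p$,
$$\frac1K\le p+\frac{4\lambda_p^2}{\lambda_p+a_1}\le5\lambda_p.\tag{16}$$

**Step 3: two easy cases.** If $\kappa\le2C_2$, then (16) implies (3). Otherwise (15) gives $\kappa a_2\le2C_2(a_1+\lambda_p)$. If in addition $a_1\le\lambda_p$, then $K\ge1/a_2\ge c\kappa/\lambda_p$, which again implies (3).

In the remaining case, $\kappa a_2\le4C_2a_1$. Consequently
$$\mu\min\{\phi_1,\phi_2\}\ge c/K,\qquad a_1\ge c\kappa/K.\tag{17}$$

**Step 4: the network terms.** Combining (13), (16) and (17) gives
$$K\ge c\,\kappa\sqrt p/\lambda_p^{3/2},\tag{18}$$
which is trivial when $p=0$.

If $p\le1/(2K)$, then (16) and (17) give $1/(2K)\le C\lambda_p^2K/\kappa$, so $K\ge c\sqrt\kappa/\lambda_p$. If $p>1/(2K)$, then (18) gives the stronger bound $K\ge c\kappa^{2/3}/\lambda_p$. This proves (3).

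**Step 5: the step-size threshold.** Let $\theta\le1$. By (10) and (11), $\gamma L<4$, which suffices when $\lambda_p>1/2$. If $\lambda_p\le1/2$ and $\kappa\ge16\sqrt{\lambda_p/p}$, then $1/\lambda_p$ is at most half the right side of (13). With (10), this gives $\gamma L\le288\,\lambda_p^{3/2}/\sqrt p$. ∎

## D Proof of Theorem 3

If $\ell=\gamma L>4$, then $L\phi(L)>2$ by (10), and identical objectives of curvature $L$ diverge. So assume $\ell\le4$.

Take $w=w_\star$, $h_1=\vartheta L$ and $h_2=h_1/16$, with $\vartheta\in[\vartheta_0,1/16]$. The absolute constant $\vartheta_0$ is fixed below, and $C_0\ge16/\vartheta_0$ is chosen afterwards. Then $h_2\ge\mu$, and (10) gives
$$\vartheta\ell/2\le a_1\le\vartheta\ell\le1/4,\qquad \varphi:=\phi_2/\phi_1\in[1/2,2].$$
Since $\ell\ge C_0\lambda_p^2/p$ and $\delta,p\le\lambda_p$,
$$\max\Big\{\frac\delta{a_1},\ \frac p{a_1},\ \frac{\delta^2}{p\,a_1}\Big\}\le\frac2{\vartheta_0C_0}.\tag{19}$$

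**Step 1: the shape of $A_t$.** In the coordinates $(x,y/h_1)$, the space $\mathcal S$ and the initial state $(\mathbf 1,\frac{17}{32}\mathbf 1)$ are fixed. By (9),
$$\frac{M-I}{a_1}=\begin{pmatrix}0&-\operatorname{diag}(1,\varphi)\\0&-\operatorname{diag}(1,\varphi/16)\end{pmatrix}+O(\delta/a_1).$$
On $\mathcal S$, the displayed matrix has the simple eigenvalues $0$, $-1$ and $-\varphi/16$. When $\delta=0$, direct calculation gives
$$A_t=-\tfrac{225}{64}+\tfrac{17}{64}(1-a_1)^t+\tfrac{17}4(1-a_2)^t .$$

Simple real eigenvalues stay real under small real perturbations. They and their spectral projections vary continuously, uniformly over $\varphi\in[1/2,2]$. So once $\delta/a_1$ is below an absolute constant, $M$ has positive eigenvalues $\zeta_0,\zeta_1,\zeta_2$ with $1-\zeta_1\asymp1-\zeta_2\asymp a_1$, and
$$A_t=\zeta_0^t\,\psi(t),\qquad \psi(t)=-m_0+m_1\exp(-\alpha_1t)+m_2\exp(-\alpha_2t).$$
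Here $3\le m_0\le4$, $m_1,m_2>0$, $\psi(0)=1$ and $\alpha_1\asymp\alpha_2\asymp a_1$.

The formula for $\chi$ in Lemma 4 is algebraic and does not need $K<\infty$. It gives
$$\prod_j(1-\zeta_j)=\chi(0)=\tfrac14\delta^2(h_1+h_2)(\phi_1+\phi_2).$$
Hence $0\le1-\zeta_0\le C\delta^2/a_1$.

**Step 2: avoiding a zero multiplier.** For real $t\ge0$, we have $-\psi'\asymp a_1(\psi+m_0)$. So $\psi$ has a unique zero $t_0\asymp1/a_1$, and
$$|\psi(t)|\ge\min\{2,\ c\,a_1|t-t_0|\}.\tag{20}$$
These constants do not depend on $\vartheta_0$. The zero $t_0\asymp1/(\vartheta\ell)$ is continuous in $\vartheta$. Since $\ell\le4$, a small absolute $\vartheta_0$ makes $t_0$ sweep an interval of length at least one. Choose $\vartheta$ so that $t_0\in\mathbb Z+\frac12$.

**Step 3: growth.** Let $\log_+=\max\{\log,0\}$. Since $\Pr(\tau=t)\le p$, (20) gives
$$\mathbb E\log|A_\tau|\ge\frac{\log\zeta_0}p+\log2-p\sum_{t\ge1}\log_+\frac2{c\,a_1|t-t_0|}\ge\log2-\frac{C\delta^2}{p\,a_1}-\frac{Cp}{a_1}.$$
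The last step uses $\sum_{j\ge0}\log_+\frac{R}{j+1/2}\le2R$ for $R>0$. By (19), the right side is positive when $C_0$ is large. The strong law of large numbers shows that the products (12) almost surely tend to infinity in modulus.

For a periodic server, (19) and (20) give $|A_{1/p}|\ge2\zeta_0^{1/p}>1$. Lemma 3 transfers both conclusions to $W$. ∎

## E Proofs of Corollaries 1 and 2

**Corollary 1.** For PISCO, take
$$\gamma L=c_0\min\{1,\ \lambda_p\sqrt\kappa,\ \lambda_p^{3/2}/\sqrt p\}.$$
For PISCO-M, omit the last entry. In both cases $\gamma\mu\le\lambda_p^2/(\gamma L)$, so Theorem 1 gives $K\le C/(\gamma\mu)$. These are the stated upper bounds. The lower bound is Theorem 2. ∎

**Corollary 2.** The estimate for the random server follows from Corollary 1, since $\lambda_{1/P}\asymp\lambda_w$.

For the periodic server, take $T_o=0$ and $\ell=c_0\lambda_w\sqrt\kappa$. Use the function $V$ of Appendix B built with $p=0$. Each gossip round multiplies $V$ by at most $1-c\lambda_w/\sqrt\kappa$. In a server round, $\|x^+\|=\|J(x-g)\|\le\|x\|$, so
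$$V^+\le\big(1+8\ell^2/\lambda_w^2\big)\|x^+\|^2\le18\kappa\,V .$$
By the choice of $P$, a full period multiplies $V$ by at most $\exp(-cP\lambda_w/\sqrt\kappa)$. Hence $K=O(\sqrt\kappa/\lambda_w)$. ∎
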